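# Parametric inference for jump diffusions with latent regimes and infinite variation jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng (2026a) proved joint asymptotic normality, at rates $\sqrt{T_n}$ and $\sqrt n$, for drift and diffusion estimators in an ergodic regime-switching jump diffusion with unknown Lévy measures. That theorem requires observed regimes, a common activity index below $8/5$, and an extra restriction on the horizon. We prove a joint central limit theorem at the same rates when the regimes are latent. Apart from a convention for numbering them, different regimes need only have different noise laws. The regime path need not be recoverable, even from a continuous record. The activity indices may be any numbers in $(1,2)$, the jumps may be asymmetric, and the only balance condition is $nh_n^2\to0$. The drift estimator uses signed labels built from future increments, and requires neither a likelihood nor estimates of the Lévy measures. When the regimes differ in their variance or their leading small-jump behavior, a second estimator has a drift covariance no larger than Cheng's. A converse theorem shows that the expansion behind this covariance is in general unattainable otherwise.

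*Keywords:* hidden Markov chain, infinite-variation jumps, high-frequency inference, Hankel matrix, empirical characteristic function.

## 1. Introduction

In a switching diffusion, a finite-state Markov chain selects the coefficients of a stochastic differential equation (Yin and Zhu, 2010). Often the chain is not recorded, and the law of the shocks in each regime is unknown. We treat these two difficulties together.

The model is that of Cheng (2026a):
$$
dX_t=b(X_t,Z_t,\alpha)\,dt+a_{Z_t}(\gamma)\,dW_t+\sum_{i=1}^m\int_{\mathbb R}z\,\mathbf 1_{\{Z_{t-}=i\}}\widetilde N_i(dt,dz).\tag{1.1}
$$
Its ingredients are as follows.

- $Z$ is an irreducible Markov chain on $S=\{1,\dots,m\}$, with $m$ known. Its generator $Q=(q_{ik})$ and stationary law $\pi$ are unknown.
- $W$ is a Brownian motion, and $\widetilde N_i$ is a compensated Poisson measure with unknown Lévy measure $\nu_i$.
- $X_0,Z,W,N_1,\dots,N_m$ are independent.

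The parameters range over compact convex sets $\Theta_\alpha\subset\mathbb R^{p_\alpha}$ and $\Theta_\gamma\subset\mathbb R^{p_\gamma}$. The true values $\alpha^\star,\gamma^\star$ are interior points. For a map $g:S\to\mathbb R$, the data are $\{(X_{t_j},g(Z_{t_j}))\}_{j=0}^n$, where $t_j=jh_n$. Throughout,
$$
h_n\to0,\qquad T_n=nh_n\to\infty,\qquad nh_n^2\to0.\tag{1.2}
$$
Our main interest is $g\equiv0$, where only $X$ is seen. The choice $g(i)=i$ gives observed regimes.

For observed regimes, Cheng (2026a, Theorem 3.3) proves joint asymptotic normality at rates $\sqrt{T_n}$ and $\sqrt n$. The Lévy densities there have a symmetric leading term and a common index $\beta\in(1,8/5)$. Besides (1.2), that theorem needs $\sqrt{T_n}\,h_n^{\delta}\to0$ for an exponent $\delta<2/9$. If $h_n=n^{-\kappa}$ and $\beta=5/4$, this means $\kappa>0.77$, whereas (1.2) allows every $\kappa\in(1/2,1)$.

Latent regimes are of two kinds. Some differ in their Brownian variance or in the leading term of their Lévy density, and can be told apart on short time intervals. Others differ only in lower-order features, such as the tempering rates of two tempered stable laws. Between regimes of the second kind, even a continuous record does not determine the switching times. Classifying the data and applying an observed-regime estimator is then impossible. The usual alternative is to filter the chain, but the filter depends on the unknown measures $\nu_i$.

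For observed regimes, related high-frequency results are due to Cheng and Masuda (2024a) for diffusions and to Cheng (2026b) for pure-jump equations. Chevallier and Goutte (2017) and Cheng and Masuda (2024b) give EM algorithms for latent regimes with parametric Lévy noise. It is well known that a switching volatility reveals the chain in continuous time; see Krishnamurthy, Leoff and Sass (2016). The closest work on latent regimes is arXiv:2612.21780, which proves local asymptotic normality for hidden switching diffusions. It finds that diffusion information is always retained, and that drift information is retained when the covariances separate the regimes. Our results show a similar pattern under unknown jumps.

| Reference | Regimes | Jumps | Result |
|---|---|---|---|
| Cheng (2026a) | Observed | Unknown, common $\beta<8/5$ | Joint limit theorem, restricted horizon |
| Cheng and Masuda (2024b) | Latent | Normal inverse Gaussian | EM algorithm |
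| arXiv:2612.21780 | Latent | None | Local asymptotic normality |
| This paper | Latent, possibly unrecoverable | Unknown, $\beta_i\in(1,2)$ | Joint limit theorem under (1.2) |

Our drift method starts from the observation that sums such as $\sum_j(\Delta_jX)^2$ are insensitive to the drift. Discounted iterated sums of such terms over the *future* of $t_j$ therefore have conditional means that depend, to the required accuracy, only on $Z_{t_j}$. A suitable linear combination $\xi_{i,j}$ of them satisfies
$$
\mathbb E[\xi_{i,j}\mid\mathcal F_{t_j}]\simeq\mathbf 1_{\{Z_{t_j}=i\}},
$$
and its coefficients can be read from an empirical Hankel matrix. These signed labels do not converge to the true labels. They can nevertheless replace them in a contrast, at a cost of order $T_n^{-1/2}$.

Several ingredients are borrowed. The Hankel factorization comes from realization theory (Fliess, 1974) and spectral learning (Hsu, Kakade and Zhang, 2012). Identification from merely distinct emission laws goes back to Rydén (1996) and Alexandrovich, Holzmann and Leister (2016). Unbiased surrogate labels appear in Bolck, Croon and Hagenaars (2004) and Natarajan et al. (2013). For the variances we use empirical characteristic functions, following Jacod and Todorov (2014). We remove two bias terms, as Boniece, Figueroa-López and Han (2024) do for truncated variations, but by Prony's method. The ratio of exceedance counts is due to Aït-Sahalia and Jacod (2009).

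Theorem 3.2 is the joint limit theorem for latent regimes. Theorem 3.3 gives a sharper drift limit when all regimes are of the first kind, and it covers every model and design of Cheng's theorem. Theorem 3.4 is the converse. All limits are pointwise in the parameters. We do not cover regimes that differ only in their drift, and we make no claim about efficiency or finite-sample behavior.

Section 2 states the assumptions, Section 3 the estimators and results, and Section 4 the main proofs. Appendix A proves the supporting lemmas.

## 2. Notation and assumptions

### 2.1. Notation

Write $h=h_n$, $T=T_n$, $Z_j=Z_{t_j}$ and $\Delta_jX=X_{t_j}-X_{t_{j-1}}$. Put
$$
\varepsilon=\sqrt{Th}=\sqrt n\,h,\qquad \eta=1/\log(1/h).
$$
Both tend to zero. We take $n$ so large that $T\ge1$ and $n\le h^{-2}$. Set $a_i=a_i(\gamma^\star)$ and
$$
L^i_t=\int_0^t\!\!\int z\,\widetilde N_i(ds,dz),\qquad Y^i=a_iW+L^i,\qquad \tau_i^2=a_i^2+\int z^2\nu_i(dz).
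$$
Let $\Psi_i$ be the characteristic exponent, so that $\mathbb Ee^{\mathrm iyY^i_t}=e^{t\Psi_i(y)}$. We write $\Delta_jY$ for $\Delta_jY^i$ with $i=Z_{j-1}$. Also put $b_i=b(\cdot,i,\alpha^\star)$, $\dot b_i=\partial_\alpha b(\cdot,i,\alpha^\star)$ and $b^\star_{j-1}=b_{Z_{j-1}}(X_{t_{j-1}})$.

Let $\mathcal F_t$ be generated by $X_0$ and by $Z,W,N_1,\dots,N_m$ up to time $t$. Let $\mathcal G_t=\mathcal F_t\vee\sigma(Z_s:s\ge0)$. Conditional expectations given $\mathcal F_{t_{j-1}}$ and $\mathcal G_{t_{j-1}}$ are denoted by $\mathbb E_{j-1}$ and $\bar{\mathbb E}_{j-1}$. The symbol $R_{j-1}$ stands for $C(1+|X_{t_{j-1}}|^C)$. Constants may change from line to line and may depend on a moment order, but not on $n$ or $j$.

A *test function* is a continuous function on $\mathbb R\times S$ of polynomial growth. We write $\|\cdot\|_p$ for the $L^p$ norm, $\mathbf e_i$ for unit vectors, $v^{\otimes2}=vv^\top$, and $A^+$ for the Moore–Penrose inverse. A statistic is set to zero whenever its formula is undefined.

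### 2.2. Assumptions

**Assumption 2.1 (Coefficients).** The function $b(\cdot,i,\alpha)$ is Lipschitz, uniformly in $\alpha$, and $b(x,i,\cdot)$ is $C^3$. The derivatives $\partial_\alpha^r\partial_x^sb$, for $0\le r\le3$ and $0\le s\le1$, exist and have polynomial growth uniformly in $\alpha$. Each $a_i(\cdot)$ is positive and $C^2$.

**Assumption 2.2 (Lévy measures).** For each $i$ and every $p$, $\int_{|z|>1}|z|^p\nu_i(dz)<\infty$. There are unknown $\beta_i\in(1,2)$, $\ell_i^\pm\in\mathbb R$ and $c_i^\pm\ge0$, with $c_i^++c_i^->0$, such that
$$
\nu_i(dz)-c_i^\pm(1+\ell_i^\pm z)|z|^{-1-\beta_i}\mathbf 1_{\{0<|z|\le1\}}\,dz
$$
is a finite signed measure. Here $\pm$ is the sign of $z$.

**Assumption 2.3 (Ergodicity).** The variable $X_0$ has all moments. The semigroup $(P_t)$ of $(X,Z)$ has an invariant law $\mu$. For every $p>0$ there are $C,\varkappa>0$ such that
$$
|P_tF(x,i)-\mu(F)|\le Ce^{-\varkappa t}(1+|x|^p)\qquad\text{whenever }|F(x,i)|\le1+|x|^p.
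$$

Let $\mu_i=\mu(\cdot\times\{i\})/\pi_i$. Let $\bar b_i$ and $\mathsf C_i$ be the mean and covariance of $\dot b_i$ under $\mu_i$. With $\mathsf s_i=\partial_\gamma\log a_i^2(\gamma^\star)$, put
$$
I_\alpha=\sum_i\pi_i\frac{\mathsf C_i+\bar b_i^{\otimes2}}{a_i^2},\qquad
\mathcal I_\alpha=\sum_i\pi_i\Big\{\frac{\mathsf C_i}{a_i^2}+\frac{\bar b_i^{\otimes2}}{\tau_i^2}\Big\},\qquad
I_\gamma=\frac12\sum_i\pi_i\mathsf s_i^{\otimes2}.
$$

**Assumption 2.4 (Identification).** If $b(\cdot,\cdot,\alpha)=b(\cdot,\cdot,\alpha^\star)$ $\mu$-a.e., then $\alpha=\alpha^\star$. If $a_i(\gamma)=a_i$ for all $i$, then $\gamma=\gamma^\star$. The matrices $I_\alpha$ and $I_\gamma$ are positive definite.

It follows that $\mathcal I_\alpha$ is positive definite. Assumptions 2.1–2.4 are implied by the hypotheses of Cheng's theorem. The next assumption replaces observation of the regimes. Fix a $C^3$ function $f$, called the *probe*, that is bounded together with its first three derivatives. Put
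$$
G(y)=y^2f(y),\qquad \lambda_i=g(i)+a_i^2f(0)+\int G\,d\nu_i .
$$

**Assumption 2.5 (Distinct regimes).** The unknown numbers $\lambda_i$ satisfy $\lambda_1<\dots<\lambda_m$.

**Remark 2.6.** For observed regimes, take $f=0$. For $g=0$ and $f=1$, the assumption orders the regimes by their total variances $\tau_i^2$.

More generally, suppose only that the triples $(g(i),a_i,\nu_i)$ are distinct. Enumerate the functions $\cos(yz)$ and $\sin(yz)$, $y\in\mathbb Q$, as $f_r$, scaled to have $C^3$ norm at most $2^{-r}$. Draw $f=\sum_r\omega_rf_r$ once, with independent uniform $\omega_r\in[0,1]$. The $f_r$ separate the finite measures $a_i^2\delta_0+z^2\nu_i(dz)$. For $i\ne k$, the difference $\lambda_i-\lambda_k$ is therefore a nonzero constant or has a continuous law. So the $\lambda_i$ are almost surely distinct.

Their ordering is the usual convention for naming hidden states. It is no restriction if the parametric family is invariant under relabelling.

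The *signature* of regime $i$ is
$$
\sigma_i=(g(i),a_i^2,\beta_i,c_i^+,c_i^-).
$$
Regimes with the same signature form a *class*. We write $[i]$ for the class of $i$. The regimes are *separated* if every class is a singleton; this is not a standing assumption. Put
$$
\bar{\mathsf s}_i=\sum_{k\in[i]}\frac{\pi_k\mathsf s_k}{\pi([i])},\qquad
V_\gamma=I_\gamma^{-1}\Big(\frac12\sum_i\pi_i\bar{\mathsf s}_i^{\otimes2}\Big)I_\gamma^{-1}.
$$
Jensen's inequality gives $V_\gamma\preceq I_\gamma^{-1}$, and $I_\gamma^{-1}$ is Cheng's diffusion covariance. Equality holds if regimes in the same class share the function $a_i(\cdot)$. A strict inequality reflects pooling at an accidental tie and should not be read as a uniform gain.

## 3. Estimation and main results

### 3.1. Signed labels

A *word* is a finite string of letters $\iota\in\{0,1\}$. Let $\mathbb W$ be the set of words of length less than $m$, including the empty word $\emptyset$. Put
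$$
v_j^0=h,\qquad v_j^1=hg(Z_{j-1})+G(\Delta_jX).
$$
Define, backward in time,
$$
U_j^\emptyset=1,\qquad U_n^{\iota w}=0,\qquad U_{j-1}^{\iota w}=(1-h)U_j^{\iota w}+v_j^\iota U_j^w.\tag{3.1}
$$
Write $U_j=(U_j^w)_{w\in\mathbb W}$ and $\bar U^w=n^{-1}\sum_{j=1}^nU_j^w$. Form the matrices
$$
\widehat H=(\bar U^{ww'})_{w,w'\in\mathbb W},\qquad \widehat H_\iota=(\bar U^{w\iota w'})_{w,w'\in\mathbb W}.
$$

Let the columns of $E_1$ and $E_2$ be the $m$ leading left and right singular vectors of $\widehat H_0$. Let $\widehat{\mathsf P}_i$ be the spectral projection of $(E_1^\top\widehat H_0E_2)^{-1}E_1^\top\widehat H_1E_2$ for its $i$th smallest eigenvalue. Let $\widehat B$ be the matrix whose $i$th row is $(E_2\widehat{\mathsf P}_iE_2^\top\mathbf e_\emptyset)^\top$. The signed labels and the estimators of $\pi$ and $Q$ are
$$
\widehat\xi_j=\widehat BU_j,\qquad \widehat\pi=\frac1n\sum_{j=1}^n\widehat\xi_j,\qquad \widehat Q=I-(\widehat H_0\widehat B^\top)^+\widehat H\widehat B^\top.\tag{3.2}
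$$

### 3.2. Blocks and windows

The rate $\sqrt n$ requires more accuracy than signed labels provide. For the variances we therefore recover the class of the regime.

Cut the sample into *blocks* of $k_n=\lfloor h^{-1/2}\rfloor$ increments. Their duration is $\delta=k_nh$. Put $u=\sqrt h\,\eta^{-3}$. In a given block, let $N^\pm(y)$ count the increments with $\pm\Delta_jX>y$, and put $N=N^++N^-$. The empirical signature of the block is $(\check g,\check a^2,\check\beta,\check c^+,\check c^-)$. Here $\check g$ is the first value of $g(Z)$ in the block, and
$$
\check a^2=-2\log\Big|\frac1{k_n}\sum_{j\in\text{block}}e^{\mathrm i\Delta_jX/\sqrt h}\Big|,\qquad
\check\beta=\log_2\frac{N(u)}{N(2u)},\qquad
\check c^\pm=\frac{\check\beta u^{\check\beta}N^\pm(u)}\delta .
$$
Call a block *typical* if at least a fraction $\sqrt\eta$ of all blocks have an empirical signature within $\sqrt\eta$ of its own. Join two typical blocks if their empirical signatures are within $4\sqrt\eta$. The connected components are the *clusters*.

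Omit the first and last blocks. Group the others into consecutive *windows* of $\lceil\sqrt T\rceil$ blocks, and discard any remainder. The two blocks adjacent to a window are its *guards*. For a cluster $\mathcal C$, put $\widehat A_j^{\mathcal C}=1$ if $j$ lies in a window whose blocks and guards all belong to $\mathcal C$. Otherwise put $\widehat A_j^{\mathcal C}=0$.

Assign to regime $i$ a cluster $\mathcal C$ that maximizes $\sum_j\widehat A_j^{\mathcal C}\widehat\xi_{i,j}$. With this cluster, define
$$
\langle x\rangle_i=\frac{\sum_j\widehat A_j^{\mathcal C}x_j}{\sum_j\widehat A_j^{\mathcal C}},\qquad
\operatorname{cov}_i(x,y)=\langle xy\rangle_i-\langle x\rangle_i\langle y\rangle_i,\qquad \operatorname{var}_i(x)=\operatorname{cov}_i(x,x).
$$

### 3.3. Debiased variance and drift

Let $s=\max(\varepsilon^{1/8},\eta)$. For a fixed regime $i$, put
$$
F_r=-\frac2{(2^rs)^2}\log\big|\langle e^{\mathrm i2^rs\Delta X/\sqrt h}\rangle_i\big|\quad(0\le r\le3),\qquad z_r=\frac{F_{r+1}-F_r}{F_1-F_0}\quad(r=1,2),
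$$
$$
\widehat\rho=\frac{3z_1-\sqrt{9z_1^2-8z_2}}2,\qquad
\widehat a_i^2=\frac{2F_2-3\widehat\rho F_1+\widehat\rho^{\,2}F_0}{(1-\widehat\rho)(2-\widehat\rho)}.\tag{3.3}
$$
The estimator $\widehat\gamma_n$ minimizes
$$
\sum_i\widehat\pi_i\{\log a_i^2(\gamma)+\widehat a_i^2/a_i^2(\gamma)\}
$$
over $\Theta_\gamma$.

Write $b^i_j(\alpha)=b(X_{t_{j-1}},i,\alpha)$. The general drift estimator $\widetilde\alpha_n$ minimizes
$$
\widetilde{\mathbb H}_n(\alpha)=\frac1T\sum_{j=1}^n\sum_{i\in S}\widehat\xi_{i,j}\Big\{\frac h2b_j^i(\alpha)^2-b_j^i(\alpha)\Delta_jX\Big\}.\tag{3.4}
$$

For separated regimes, let $\psi(y)=h^{1/4}\sin(h^{-1/4}y)$ and $\widehat\tau_i^2=\langle(\Delta X)^2\rangle_i/h$. The second drift estimator $\widehat\alpha_n$ minimizes
$$
\widehat{\mathbb H}_n(\alpha)=\frac12\sum_i\widehat\pi_i\left[\frac{\operatorname{var}_i\{h^{-1}\psi(\Delta X)-b^i(\alpha)\}}{a_i^2(\widehat\gamma_n)}+\frac{\langle h^{-1}\Delta X-b^i(\alpha)\rangle_i^2}{\widehat\tau_i^2}\right].\tag{3.5}
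$$

### 3.4. Parametric inference

An *input* is a sequence
$$
x_j=F(X_{t_{j-1}},Z_{j-1})\,h+F'(X_{t_{j-1}},Z_{j-1})\,\Delta_jX,\tag{3.6}
$$
where $F$ and $F'$ are any two test functions.

**Proposition 3.1 (Signed labels).** *Under Assumptions 2.1–2.3 and 2.5, for every input and every $i$,*
$$
\frac1T\sum_{j=1}^nx_j\big(\widehat\xi_{i,j}-\mathbf 1_{\{Z_j=i\}}\big)=O_p(T^{-1/2}).
$$
*Moreover, $\widehat\pi-\pi$ and $\widehat Q-Q$ are $O_p(T^{-1/2})$.*

**Theorem 3.2 (Joint inference with latent regimes).** *Under Assumptions 2.1–2.5,*
$$
\big(\sqrt{T_n}(\widetilde\alpha_n-\alpha^\star),\ \sqrt{T_n}(\widehat Q-Q),\ \sqrt n(\widehat\gamma_n-\gamma^\star)\big)
$$
*converges in law to a centered Gaussian vector. The first block has a positive definite covariance. The last block has covariance $V_\gamma$ and is independent of the other two.*

Cheng's drift covariance is $V_\alpha=I_\alpha^{-1}\Omega I_\alpha^{-1}$, where, in our notation,
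$$
\Omega=I_\alpha+\sum_i\pi_i(\tau_i^2-a_i^2)a_i^{-4}\bar b_i^{\otimes2}.
$$
Define
$$
\mathcal S_n=\frac1{\sqrt T}\sum_i\int_0^T\mathbf 1_{\{Z_{t-}=i\}}\Big\{\frac{\dot b_i(X_t)-\bar b_i}{a_i}\,dW_t+\frac{\bar b_i}{\tau_i^2}\,dY_t^i\Big\}.
$$

**Theorem 3.3 (Separated regimes).** *Suppose that Assumptions 2.1–2.5 hold and that the regimes are separated. Then*
$$
\sqrt{T_n}(\widehat\alpha_n-\alpha^\star)=\mathcal I_\alpha^{-1}\mathcal S_n+o_p(1),\tag{3.7}
$$
$$
\big(\sqrt{T_n}(\widehat\alpha_n-\alpha^\star),\sqrt n(\widehat\gamma_n-\gamma^\star)\big)\xrightarrow{\mathcal L}N\big(0,\operatorname{diag}(\mathcal I_\alpha^{-1},I_\gamma^{-1})\big).
$$
*Furthermore, $\mathcal I_\alpha^{-1}\preceq V_\alpha$. For scalar $\alpha$, the inequality is strict if some $\mathsf C_i$ and some $\bar b_k$ are nonzero.*

Observed regimes are separated, and the right side of (3.7) does not involve $g$. Under separation, hiding the regimes thus changes $\widehat\alpha_n$ by only $o_p(T^{-1/2})$.

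**Theorem 3.4 (Converse).** *Suppose that Assumptions 2.1–2.4 hold. Suppose that for some $i\ne k$ we have $\sigma_i=\sigma_k$ and $q_{ik}>0$, and that $\dot b_i-\dot b_k$ is not constant. Then there is $C<\infty$ such that*
$$
\limsup_n\mathbb P(|\mathcal S_n-\mathcal U_n|\le\epsilon)\le C\epsilon
$$
*for every $\epsilon>0$ and all random vectors $\mathcal U_n$ that are measurable with respect to the continuous record $(X_t,g(Z_t))_{t\ge0}$. In particular, no estimator satisfies (3.7).*

For example, take $b(x,i,\alpha)=-\alpha_ix$ with all $q_{ik}>0$, under Assumptions 2.1–2.5. The rates of Theorem 3.2 are always attained. The expansion (3.7) is attainable if and only if the regimes are separated.

### 3.5. Feasible studentization

For $\widetilde\alpha_n$ we use batch studentization, as in Ibragimov and Müller (2010).

**Corollary 3.5.** *Suppose that Assumptions 2.1–2.5 hold.*

1. *Fix $d\ge2$ and compute one coordinate of $\widetilde\alpha$ on each of $d$ consecutive subsamples of size $\lfloor n/d\rfloor$. The Student statistic of these $d$ values, centered at the true value, converges in law to $t_{d-1}$.*
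2. *The matrix $V_\gamma$ is consistently estimated by inserting $\widehat\pi$, $\widehat\gamma_n$ and the assignment of regimes to clusters. For separated regimes, $\partial_\alpha^2\widehat{\mathbb H}_n(\widehat\alpha_n)\to\mathcal I_\alpha$ in probability.*

## 4. Proofs

For a sequence $x$, define its *filters* $K^w$ recursively by
$$
x^\emptyset=x,\qquad K_j^w=\sum_{1\le l\le j}(1-h)^{j-l}x_l^w,\qquad x_j^{w\iota}=K_{j-1}^wv_j^\iota.\tag{4.1}
$$
For $\phi\in\mathbb R^m$, viewed as a function on $S$, put
$$
M_t^\phi=\phi(Z_t)-\int_0^t(Q\phi)(Z_s)\,ds,\qquad \Delta_jM=\int_{t_{j-1}}^{t_j}\!\int G(z)\widetilde N_{Z_{j-1}}(ds,dz).
$$
We use the following terms.

- An adapted sequence $y_j$ is *elementary* if $|\mathbb E_{j-1}y_j|+\mathbb E_{j-1}|y_j|^p\le hR_{j-1}$ for each $p\ge2$.
- It is *negligible* if it equals $r_j'+r_j''$, where $\mathbb E_{j-1}|r_j'|\le h^{3/2}R_{j-1}$, $\mathbb E_{j-1}r_j''=0$ and $\mathbb E_{j-1}|r_j''|^2\le Ch^2$.
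- A *weight* $\mathsf w_j$ is a product of a test function of $(X_{t_j},Z_j)$ and finitely many filters of inputs, evaluated at $j$.
- A *basic sum* is $T^{-1/2}\sum_j\mathsf w_{j-1}y_j$, where $y_j$ is one of $\Delta_jW$, $\Delta_jY$, $\Delta_jM$ and $\Delta_jM^\phi$.
- A statistic is *asymptotically linear* if its coordinates are fixed linear combinations of basic sums, plus $o_p(1)$.

Weights are bounded in every $L^p$ by Lemma A.3. If $y_j$ is negligible, it follows that
$$
T^{-1/2}\sum_j\mathsf w_{j-1}y_j=O_p(\varepsilon+\sqrt h)=o_p(1).\tag{4.2}
$$

### 4.1. Proof of Proposition 3.1

We first show that (3.2) is exact at the limiting moments. We then express the sampling error as a martingale.

*Step 1: factorization.* Put $\Lambda=\operatorname{diag}(\lambda_i)$, $\mathsf D_0=(I-Q)^{-1}$ and $\mathsf D_1=\mathsf D_0\Lambda$. For $w=\iota_1\cdots\iota_r$, put $\mathsf D_w=\mathsf D_{\iota_1}\cdots\mathsf D_{\iota_r}$ and $\phi_w=\mathsf D_w\mathbf 1$. Let $\Phi$ and $\Pi$ have rows $\phi_w^\top$ and $\pi^\top\mathsf D_w$, for $w\in\mathbb W$.

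Both matrices have rank $m$. Indeed, the spaces $\operatorname{span}\{\phi_w:|w|\le r\}$ increase strictly until one is invariant under $\mathsf D_0$ and $\mathsf D_1$. The space with $r=m-1$ is therefore invariant. Being finite-dimensional, it is also invariant under $\mathsf D_0^{-1}$, and hence under $\Lambda=\mathsf D_0^{-1}\mathsf D_1$. It thus contains all vectors $\Lambda^r\mathbf 1$. These span $\mathbb R^m$ because the $\lambda_i$ are distinct. The same argument applies to the row vectors $\pi^\top\mathsf D_w$, since all $\pi_i>0$.

Replace each $\bar U^w$ by $\pi^\top\phi_w$. The three Hankel matrices become
$$
H=\Pi\Phi^\top,\qquad H_\iota=\Pi\mathsf D_0\Lambda^\iota\Phi^\top.
$$
Now $E_1$ and $E_2$ are orthonormal bases of the ranges of $\Pi$ and $\Phi$. With the invertible matrix $O=\Phi^\top E_2$, we have $\Phi=E_2O^\top$ and
$$
(E_1^\top H_0E_2)^{-1}E_1^\top H_1E_2=O^{-1}\Lambda O.
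$$
The $i$th spectral projection is $O^{-1}\mathbf e_i\mathbf e_i^\top O$. Also $OE_2^\top\mathbf e_\emptyset=\phi_\emptyset=\mathbf 1$. The construction therefore returns
$$
B=(E_2O^{-1})^\top,\qquad\text{and}\qquad B\Phi=I.
$$
Consequently $HB^\top=\Pi$ and $H_0B^\top=\Pi\mathsf D_0$, so (3.2) returns $Q$.

The construction does not depend on the bases chosen in the two singular subspaces. These subspaces vary smoothly near $H_0$, which has rank exactly $m$. The eigenvalues $\lambda_i$ are real and simple. Hence $(\widehat B,\widehat Q)$ is a smooth function of $(\bar U^w)_{|w|<2m}$ near $(\pi^\top\phi_w)_{|w|<2m}$.

*Step 2: a martingale identity.* By (3.1), $U_j^{\iota w}=\sum_{l>j}(1-h)^{l-j-1}v_l^\iota U_l^w$. Repeatedly exchanging the order of summation gives
$$
\sum_jx_jU_j^w=\sum_jx_j^w.\tag{4.3}
$$
Define
$$
d_j^{\iota w}=v_j^\iota\phi_w(Z_j)+(1-h)\phi_{\iota w}(Z_j)-\phi_{\iota w}(Z_{j-1}).
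$$
Since $K_j^{w'}=(1-h)K_{j-1}^{w'}+x_j^{w'}$, summing the increments of $K_j^{w'}\phi_{\iota w''}(Z_j)$ gives
$$
\sum_jx_j^{w'\iota}\phi_{w''}(Z_j)=\sum_jx_j^{w'}\phi_{\iota w''}(Z_j)+\sum_jK_{j-1}^{w'}d_j^{\iota w''}-K_n^{w'}\phi_{\iota w''}(Z_n).
$$
Add these identities over all factorizations $w=w'\iota w''$. By (4.3),
$$
\sum_jx_j\{U_j^w-\phi_w(Z_j)\}=\sum_{w=w'\iota w''}\Big\{\sum_jK_{j-1}^{w'}d_j^{\iota w''}-K_n^{w'}\phi_{\iota w''}(Z_n)\Big\}.\tag{4.4}
$$

An interval of length $h$ contains a transition with conditional probability $O(h)$. So Lemma A.2 and the identity $(I-Q)\phi_{\iota w}=\Lambda^\iota\phi_w$ give
$$
d_j^{\iota w}=\iota\,\phi_w(Z_{j-1})\Delta_jM+\Delta_jM^{\phi_{\iota w}}+\text{a negligible term}.\tag{4.5}
$$
The sequence $d_j^{\iota w}$ is elementary, and (4.5) bounds its conditional mean by $h^{3/2}R_{j-1}$. For every input and $p\ge2$, (A.2) and Lemma A.3 now yield
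$$
\Big\|\sum_jx_j(U_j-\Phi\mathbf e_{Z_j})\Big\|_p\le C(\sqrt T+T\sqrt h)\le C\sqrt T.\tag{4.6}
$$
The constant depends on the input only through the growth bounds of $F$ and $F'$. By (4.2) and (4.5), the sum in (4.6), divided by $\sqrt T$, is asymptotically linear.

*Step 3: conclusion.* The sequence $\Delta_jX\mathbf 1_{\{Z_j=k\}}$ is elementary. By Lemma A.1, its conditional mean is $hb_{j-1}^\star\mathbf 1_{\{Z_{j-1}=k\}}$ up to $h^{3/2}R_{j-1}$. Thus (A.2) and (4.6) give
$$
\Big\|\frac1T\sum_jx_jU_j-\frac1n\sum_j\big\{F+F'b(\cdot,\cdot,\alpha^\star)\big\}(X_{t_{j-1}},Z_{j-1})\,\Phi\mathbf e_{Z_{j-1}}\Big\|_p\le\frac C{\sqrt T}.\tag{4.7}
$$
In particular, $T^{-1}\sum_jx_jU_j$ converges in probability to a constant.

Irreducibility gives $\phi$ with $-Q\phi=\phi_w-(\pi^\top\phi_w)\mathbf 1$. Therefore
$$
h\sum_j\{\phi_w(Z_j)-\pi^\top\phi_w\}=M_T^\phi-M_0^\phi+O_p(1).
$$
Combine this with Step 2 for $x_j=h$. It shows that $\sqrt T(\bar U^w-\pi^\top\phi_w)$ is asymptotically linear. Basic sums are bounded in $L^2$. By Step 1 and the delta method, $\sqrt T(\widehat B-B)$, $\sqrt T(\widehat Q-Q)$ and $\sqrt T(\widehat\pi-\pi)$ are asymptotically linear as well. Finally,
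$$
\widehat\xi_j-\mathbf e_{Z_j}=(\widehat B-B)U_j+B(U_j-\Phi\mathbf e_{Z_j}).
$$
Hence
$$
T^{-1/2}\sum_jx_j(\widehat\xi_j-\mathbf e_{Z_j})\quad\text{is asymptotically linear.}\tag{4.8}
$$
Only the increments $\Delta_jM$ and $\Delta_jM^\phi$ occur in its basic sums. This proves the proposition. ∎

### 4.2. Proof of Theorem 3.2

We linearize the two estimators in turn and then apply one martingale limit theorem.

*Step 1: the drift contrast.* The braces in (3.4), and their $\alpha$-derivatives up to order three, are inputs with common growth bounds. For $p>p_\alpha$, Sobolev's inequality states that
$$
\sup_{\Theta_\alpha}|\varphi|^p\le C\int_{\Theta_\alpha}(|\varphi|^p+|\partial_\alpha\varphi|^p)\,d\alpha.\tag{4.9}
$$
It makes (4.7) uniform in $\alpha$ for derivatives up to order two. Now use Lemma A.1(iv) and $\widehat B\Phi\to I$. In probability, in $C^2(\Theta_\alpha)$,
$$
\widetilde{\mathbb H}_n(\alpha)-\widetilde{\mathbb H}_n(\alpha^\star)\to\frac12\int\{b(x,i,\alpha)-b(x,i,\alpha^\star)\}^2\,d\mu.
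$$
Assumption 2.4 gives consistency. The limiting Hessian at $\alpha^\star$ is $J=\sum_i\pi_i\mu_i(\dot b_i^{\otimes2})$, which is positive definite.

*Step 2: the drift score.* Put $x_{i,j}=\dot b_i(X_{t_{j-1}})\{\Delta_jX-hb_i(X_{t_{j-1}})\}$. Then
$$
-\sqrt T\,\partial_\alpha\widetilde{\mathbb H}_n(\alpha^\star)=T^{-1/2}\sum_jx_{Z_j,j}+T^{-1/2}\sum_{i,j}x_{i,j}\big(\widehat\xi_{i,j}-\mathbf 1_{\{Z_j=i\}}\big).
$$
By Lemma A.1, $x_{Z_j,j}$ differs from $\dot b_{Z_{j-1}}(X_{t_{j-1}})\Delta_jY$ by a negligible term. The second sum is covered by (4.8). Taylor's formula for the first-order condition now shows that $\sqrt T(\widetilde\alpha_n-\alpha^\star)$ is asymptotically linear.

*Step 3: the diffusion estimator.* By Lemma A.4, with probability tending to one the clusters correspond bijectively to the classes. Fix a class $\mathcal C$. Lemma A.5(b) gives
$$
n^{-1}\sum_j|\widehat A_j^{\mathcal C}-\mathbf 1_{\{Z_{j-1}\in\mathcal C\}}|\to0
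$$
in probability. Lemma A.3(i) gives $n^{-1}\sum_j|\widehat\xi_j|^2=O_p(1)$. By the Cauchy–Schwarz inequality and Proposition 3.1,
$$
\frac1n\sum_j\widehat A_j^{\mathcal C}\widehat\xi_{i,j}\xrightarrow{p}\pi_i\mathbf 1_{\{i\in\mathcal C\}}.
$$
So each regime is assigned the cluster of its own class, with probability tending to one.

Put $\chi_j=(\Delta_jW)^2/h-1$. Lemma A.6 now gives
$$
\sqrt n\Big(\frac{\widehat a_i^2}{a_i^2}-1\Big)=\frac1{\pi([i])\sqrt n}\sum_j\mathbf 1_{\{Z_{j-1}\in[i]\}}\chi_j+o_p(1).
$$
The diffusion contrast converges in $C^2(\Theta_\gamma)$ to $\sum_i\pi_i\{\log a_i^2(\gamma)+a_i^2/a_i^2(\gamma)\}$. This limit has the unique minimizer $\gamma^\star$, with Hessian $2I_\gamma$. Thus $\widehat\gamma_n$ is consistent, and its first-order condition gives
$$
\sqrt n(\widehat\gamma_n-\gamma^\star)=(2I_\gamma)^{-1}n^{-1/2}\sum_j\bar{\mathsf s}_{Z_{j-1}}\chi_j+o_p(1).\tag{4.10}
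$$

*Step 4: the joint limit.* A square-integrable martingale array is asymptotically $N(0,\Sigma)$ if its conditional covariances sum to a constant $\Sigma$ in probability and its fourth moments sum to $o(1)$ (Hall and Heyde, 1980, Corollary 3.1).

For any two of the increments allowed in basic sums,
$$
\mathbb E_{j-1}[y_jy_j']=h\Sigma_{yy'}(Z_{j-1})+O(h^2)
$$
for a function $\Sigma_{yy'}$ on $S$. Products of weights are weights. Hence Lemma A.3(ii) gives convergence of the conditional covariances of all basic sums. Since $\mathbb E_{j-1}y_j^4\le Ch$, their fourth moments sum to $O(T^{-1})$.

For the array in (4.10), the conditional covariance converges to $V_\gamma$ and the fourth moments sum to $O(n^{-1})$. Moreover, $\mathbb E_{j-1}[y_j\chi_j]=0$, by independence and because odd Gaussian moments vanish. This proves the joint limit and the asserted independence.

The only Brownian increments in the expansion of $\widetilde\alpha_n$ enter through
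$$
J^{-1}T^{-1/2}\sum_j\dot b_{Z_{j-1}}(X_{t_{j-1}})\,a_{Z_{j-1}}\Delta_jW.
$$
This sum is orthogonal to all the other terms, and its limiting covariance is positive definite. ∎

### 4.3. Proof of Theorem 3.3

The centering in (3.5) removes the unknown mean of the truncated noise. Lemma A.5 then replaces the selected windows by the true regime intervals. As above, we may assume that each regime is assigned its own cluster.

*Step 1: one-step expansions.* Put $\kappa_i=\mathbb E\psi(Y_h^i)=O(\sqrt h)$ and $\zeta_j=\psi(\Delta_jY)-\kappa_{Z_{j-1}}$. Then $\bar{\mathbb E}_{j-1}\zeta_j=0$, and $\bar{\mathbb E}_{j-1}|\zeta_j|^p\le Ch$ for $p\ge2$. We have
$$
|1-\psi'(y)|\le\frac{y^2}{2\sqrt h},\qquad |\psi(y+z)-\psi(y)|\le h^{1/4}|e^{\mathrm ih^{-1/4}z}-1|.
$$
By Lemma A.1(v), it follows that
$$
\bar{\mathbb E}_{j-1}|\zeta_j-a_{Z_{j-1}}\Delta_jW|^2\le C\big(h^2+\max_ih^{3/2-\beta_i/4}\big)=o(h).\tag{4.11}
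$$

Fix $i$ and define $e_j',e_j''$ by
$$
\psi(\Delta_jX)=hb_j^i(\alpha^\star)+\kappa_i+\zeta_j+e_j',\qquad \Delta_jX=hb_j^i(\alpha^\star)+\Delta_jY+e_j''.
$$
With $e_j$ as in Lemma A.1, both remainders are bounded in absolute value by
$$
|e_j|+\sqrt h\,|b_{j-1}^\star|\big(|\Delta_jY|+h|b_{j-1}^\star|\big)^2+\sqrt h\,R_{j-1}\mathbf 1_{\{Z_{j-1}\ne i\}}.
$$
Lemmas A.1(ii) and A.5(a) give, for every polynomial envelope $R$,
$$
h^{-1}\langle R(|e'|+|e''|)\rangle_i=O_p(\sqrt h)=o_p(T^{-1/2}).\tag{4.12}
$$

Also $\widehat\tau_i^2\to\tau_i^2$ in probability. Indeed, Lemma A.5(b) allows the true selector to be used. Next, $\mathbb E|(\Delta_jX)^2-(\Delta_jY)^2|\le Ch^{3/2}$. Finally, the centered average of $(\Delta_jY)^2/h$ has variance $O(T^{-1})$.

*Step 2: consistency.* Put $D_j(\alpha)=b_j^i(\alpha^\star)-b_j^i(\alpha)$. The $i$th term of $\widehat{\mathbb H}_n(\alpha)-\widehat{\mathbb H}_n(\alpha^\star)$ is $\widehat\pi_i$ times
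$$
\frac{\frac12\operatorname{var}_i(D)+h^{-1}\operatorname{cov}_i(D,\zeta+e')}{a_i^2(\widehat\gamma_n)}+\frac{\frac12\langle D\rangle_i^2+h^{-1}\langle D\rangle_i\langle\Delta Y+e''\rangle_i}{\widehat\tau_i^2}.\tag{4.13}
$$
The terms containing $h^{-1}$ vanish in $C^2(\Theta_\alpha)$, by (4.12) and Lemma A.5(d). Lemmas A.1(iv) and A.5(b) handle the other terms. The limit is
$$
\frac12\sum_i\pi_i\left[\frac{\operatorname{Var}_{\mu_i}\{b_i-b(\cdot,i,\alpha)\}}{a_i^2}+\frac{\big(\mu_i\{b_i-b(\cdot,i,\alpha)\}\big)^2}{\tau_i^2}\right].
$$
It vanishes only at $\alpha^\star$, where its Hessian is $\mathcal I_\alpha$. So $\widehat\alpha_n$ is consistent.

*Step 3: the score.* Differentiate (4.13) at $\alpha^\star$ and discard the remainders by (4.12). Apply Lemma A.5(c) to $\dot b_i(X_{t_{j-1}})\zeta_j/\sqrt h$, to $\zeta_j/\sqrt h$ and to $\Delta_jY/\sqrt h$. Then use (4.11) and $\langle\dot b_i\rangle_i\to\bar b_i$. This gives
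$$
-\sqrt T\,\partial_\alpha\widehat{\mathbb H}_n(\alpha^\star)=\frac1{\sqrt T}\sum_{i,j}\mathbf 1_{\{Z_{j-1}=i\}}\Big\{\frac{\dot b_i(X_{t_{j-1}})-\bar b_i}{a_i}\Delta_jW+\frac{\bar b_i}{\tau_i^2}\Delta_jY\Big\}+o_p(1).
$$
By the Itô isometry and Lemma A.1(i), the sum differs from $\mathcal S_n$ by $o_p(1)$. Taylor's formula proves (3.7).

The conditional covariance of this sum converges to $\mathcal I_\alpha$; the cross terms vanish because $\mu_i(\dot b_i-\bar b_i)=0$. Step 4 of the preceding proof gives the joint limit, now with $V_\gamma=I_\gamma^{-1}$.

*Step 4: comparison.* For all vectors $x,y$,
$$
x^\top\Omega x+2x^\top I_\alpha y+y^\top\mathcal I_\alpha y=\sum_i\pi_i\left[\frac{(x+y)^\top\mathsf C_i(x+y)}{a_i^2}+\Big(\frac{\tau_i\bar b_i^\top x}{a_i^2}+\frac{\bar b_i^\top y}{\tau_i}\Big)^2\right]\ge0.
$$
Minimizing over $y$ gives $\Omega\succeq I_\alpha\mathcal I_\alpha^{-1}I_\alpha$, which is the claimed inequality. In the scalar case, take $x=1$ and suppose that the right side vanishes. A nonzero $\mathsf C_i$ forces $y=-1$. Since $\tau_k>a_k$, every $\bar b_k$ must then be zero. ∎

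### 4.4. Proof of Theorem 3.4

We show that the record does not determine the time of a transition from $i$ to $k$, and that the resulting uncertainty accumulates. In this proof, subscripts of $Z$ denote real times.

Choose a coordinate in which $\dot b_i-\dot b_k$ is not constant. That coordinate of $\sqrt T\mathcal S_n$ has the form
$$
\sum_{l\in S}\int_0^T\mathbf 1_{\{Z_{t-}=l\}}\{\varphi_l(X_t)\,dW_t+\vartheta_l\,dL_t^l\},
$$
with constants $\vartheta_l$. Since $a_i=a_k=:a$, the continuous function $\varphi_i-\varphi_k$ is not identically zero. Let $\Xi_r$ be the increment of this integral over $[r,r+1]$. Put
$$
\mathcal O_r=\big(Z_r,Z_{r+1},(X_t,g(Z_t))_{r\le t\le r+1}\big).
$$

*Step 1: a common absolutely continuous law.* Start from $(x,i)$. Let $P^t$ be the law of $X$ on $[0,1]$, given that the only transition is from $i$ to $k$ at time $t\in(0,1)$. Let $L^0$ be the centered pure-jump Lévy process with Lévy measure $\nu_0=\nu_i\wedge\nu_k$. Let $P^0$ be the law of $x+aW+L^0$. We claim that $P^0\ll P^t$.

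Near zero, both $\nu_i$ and $\nu_k$ are at finite Hellinger distance from their common leading term. Indeed, a finite signed remainder contributes at most its total variation to the squared distance. The factor $1+\ell^\pm z$ contributes at most $C\int_{|z|\le1}|z|^{1-\beta}dz$.

Hence $p_l=d\nu_0/d\nu_l\in[0,1]$ satisfies $\int(1-p_l)^2d\nu_l<\infty$ for $l=i,k$. The Cauchy–Schwarz inequality also gives $\int|z|(1-p_l)d\nu_l<\infty$. The stochastic exponential of $\sum_{l=i,k}\iint(p_l-1)\,d\widetilde N_l$ is a nonnegative square-integrable martingale. Under the measure it defines, both Poisson measures have Lévy measure $\nu_0$.

Under this new measure, $X$ is driven by $aW+L^0$ and has a Lipschitz drift of linear growth. Apply Girsanov's theorem conditionally on the jumps. The new law of $X$ is equivalent to $P^0$, which proves the claim.

*Step 2: one interval.* We show that $\Xi_0$ is not almost surely a function of $\mathcal O_0$. For $l=i,k$, define the following functionals of the path $X$. Let $\check L^l$ be the sum of its jumps, compensated by $\nu_l$. Put
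$$
\check W^l_t=\frac1a\Big\{X_t-x-\int_0^tb_l(X_s)\,ds-\check L_t^l\Big\},\qquad \Xi^l(t)=\int_0^t\varphi_l(X_s)\,d\check W_s^l+\vartheta_l\check L_t^l .
$$
Under $P^0$, these are semimartingales. The continuous martingale part of $\Xi^l$ is $\int\varphi_l(X)\,dW$.

Under $P^t$, the increments of $\Xi^i$ over $[0,t]$ and of $\Xi^k$ over $[t,1]$ are defined by the same limits in probability. Their sum is $\Xi_0$. Limits in $P^t$-probability are also limits in $P^0$-probability.

On the event that the only transition is from $i$ to $k$, the variable $\mathcal O_0$ is a function of $X$. The transition time has a positive density on $(0,1)$. Suppose that $\Xi_0=\Upsilon(X)$ on this event. Then, for almost every $t$,
$$
\Xi^i(t)-\Xi^k(t)=\Upsilon(X)-\Xi^k(1)\qquad P^0\text{-a.s.}
$$
By right-continuity, $\Xi^i-\Xi^k$ is constant on $(0,1)$. Therefore $\int_0^1(\varphi_i-\varphi_k)^2(X_s)\,ds=0$ $P^0$-a.s. This is impossible, because $X_s$ has full support under $P^0$.

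*Step 3: accumulation.* Write $\mathcal Q(\xi;d)=\sup_y\mathbb P(y\le\xi\le y+d)$. The Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2) states that, for independent $\xi_r$ and $0<d\le d'$,
$$
\mathcal Q\Big(\sum_r\xi_r;d'\Big)\le C\,\frac{d'}d\Big\{\sum_r\big(1-\mathcal Q(\xi_r;d)\big)\Big\}^{-1/2}
$$
with an absolute constant $C$.

By the Markov property, the pairs $(\mathcal O_r,\Xi_r)$ are independent given $(X_r,Z_r)_{r\in\mathbb N_0}$. Hence the $\Xi_r$ are independent given $\mathcal O=(\mathcal O_r)_{r\ge0}$, and the conditional law of $\Xi_r$ depends only on $\mathcal O_r$. Let $\omega_r$ be $1-\mathcal Q(\Xi_r;d)$ computed under this conditional law.

By Step 2, that law is nondegenerate with positive stationary probability. We can therefore fix $d>0$ such that the stationary mean $\bar\omega$ of $\omega_0$ is positive. The variables $\omega_r-\mathbb E[\omega_r\mid\mathcal F_r]$ are bounded martingale differences, and $\mathbb E[\omega_r\mid\mathcal F_r]$ is a fixed bounded function of $(X_r,Z_r)$. Assumption 2.3 thus gives $T^{-1}\sum_{r<\lfloor T\rfloor}\omega_r\to\bar\omega$ in probability.

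The vector $\mathcal U_n$ is $\mathcal O$-measurable. The last fractional interval adds a conditionally independent term, which cannot increase concentration. Apply the inequality conditionally on $\mathcal O$, with $d'=2\epsilon\sqrt T$. The required upper limit is at most $2C\epsilon/(d\sqrt{\bar\omega})$. ∎

### 4.5. Proof of Corollary 3.5

The bounds used for $\widetilde\alpha_n$ depend on the initial law only through its moments. The limits in Lemma A.3(ii) do not depend on it at all. Each subsample estimator therefore has the same linear expansion, written on its own index set. These sets are disjoint, so all conditional cross-covariances vanish. The $d$ limits are independent and have the same nondegenerate Gaussian law. This proves part 1.

Part 2 follows from Step 3 of Section 4.2 and Step 2 of Section 4.3. ∎

## Appendix A. Preliminary lemmas for the main proofs

Assumptions 2.1–2.3 are in force throughout.

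### A.1. Moment and ergodic bounds

Let $\mathbf 1_j^{\rm tr}$ indicate a transition in $(t_{j-1},t_j]$, and put $e_j=\Delta_jX-hb_{j-1}^\star-\Delta_jY$. Given the past, an interval of length $t$ contains at least $r$ transitions with probability at most $(Ct)^r$.

**Lemma A.1.**

(i) *For $p\ge2$, $\sup_t\mathbb E|X_t|^p<\infty$. For $t\le t'\le t+1$,*
$$
\mathbb E[|X_{t'}-X_t|^p\mid\mathcal G_t]\le C(t'-t)(1+|X_t|^p).
$$

(ii) *We have $\bar{\mathbb E}_{j-1}e_j^2\le h(h^2+\mathbf 1_j^{\rm tr})R_{j-1}$. Hence $\mathbb E_{j-1}|e_j|\le h^{3/2}R_{j-1}$.*

(iii) *Let $\mathcal E\in\sigma(Z)$ satisfy $\mathbb P(\mathcal E\mid\mathcal F_t)\le q$ for a constant $q$. If $t\le t_{j-1}\le t+1$, then $\mathbb E[R_{j-1}\mathbf 1_{\mathcal E}]\le Cq$.*

(iv) *Uniformly over measurable $F$ with $|F|\le1+|x|^p$,*
$$
\Big\|n^{-1}\sum_jF(X_{t_{j-1}},Z_{j-1})-\mu(F)\Big\|_2\le CT^{-1/2}.
$$
*If $F$ depends on $\alpha$, and $F$ and $\partial_\alpha F$ have uniform polynomial growth, the convergence in probability is uniform in $\alpha$.*

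(v) *For $|y|\ge1$, $\mathbb E|e^{\mathrm iyL_h^i}-1|^2\le Ch|y|^{\beta_i}$.*

*Proof.* The first part of (i) follows from Assumption 2.3. In the filtration $(\mathcal G_t)$, $W$ is still a Brownian motion and the $N_i$ are still Poisson measures. Kunita's inequality and Gronwall's lemma give the second part.

If there is no transition, then $e_j=\int_{t_{j-1}}^{t_j}\{b_{Z_{j-1}}(X_t)-b_{j-1}^\star\}\,dt$, and we use the Lipschitz condition. Otherwise we bound the three terms of $e_j$ separately. This proves (ii). For (iii), condition first on $\mathcal G_t$, use (i), and then condition on $\mathcal F_t$.

For (iv), Assumption 2.3 bounds the expected product of the centered terms at $t_j$ and $t_l$ by $Ce^{-\varkappa|t_j-t_l|}$. Sum over $j$ and $l$. A finite net of $\Theta_\alpha$ gives the uniform statement.

The left side of (v) is at most $2h\int\min(y^2z^2,2|yz|)\,\nu_i(dz)$. Assumption 2.2 gives the bound. ∎

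### A.2. Probe increments and filters

**Lemma A.2.** *For every $p\ge1$, $\bar{\mathbb E}_{j-1}|v_j^1|^p\le hR_{j-1}$. The sequence $v_j^1-h\lambda_{Z_{j-1}}-\Delta_jM$ is negligible.*

*Proof.* The moment bound follows from $|G(y)|\le Cy^2$. The first three derivatives of $G$ are $O(1+y^2)$, and $G(0)=G'(0)=0$. Let $\mathcal L_i$ be the generator of $Y^i$. Then $\mathcal L_iG(0)=\lambda_i-g(i)$, and
$$
\begin{aligned}
|G'(y)|+|\mathcal L_iG(y)-\mathcal L_iG(0)|&\le C|y|(1+y^2),\\
|G(y+z)-G(y)-G(z)|&\le C|yz|(1+y^2+z^2).
\end{aligned}\tag{A.1}
$$

If there is no transition, $\Delta_jX-\Delta_jY$ is the drift integral, whose conditional $L^p$ norms are at most $hR_{j-1}$. The Cauchy–Schwarz inequality then gives $\bar{\mathbb E}_{j-1}|G(\Delta_jX)-G(\Delta_jY)|\le h^{3/2}R_{j-1}$. Intervals with a transition add $h^2R_{j-1}$ under $\mathbb E_{j-1}$.

Put $i=Z_{j-1}$ and $y_t=Y_t^i-Y_{t_{j-1}}^i$. By Itô's formula, with integrals over $(t_{j-1},t_j]$,
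$$
\begin{aligned}
G(\Delta_jY)-h\mathcal L_iG(0)-\Delta_jM={}&\int\{\mathcal L_iG(y_t)-\mathcal L_iG(0)\}\,dt+\int a_iG'(y_t)\,dW_t\\
&+\iint\{G(y_{t-}+z)-G(y_{t-})-G(z)\}\widetilde N_i(dt,dz).
\end{aligned}
$$
We have $\mathbb E_{j-1}|y_t|^p\le Ch$ for $p\ge2$. By (A.1), the first integral has conditional $L^1$ norm $O(h^{3/2})$. The two martingale terms have conditional variance $O(h^2)$. ∎

Let $y_j$ be elementary, let $\varrho_j$ be adapted, and put $r_j=\|\varrho_{j-1}\|_{2p}$ for some $p\ge2$. Rosenthal's martingale inequality (Hall and Heyde, 1980, Chapter 2) and Hölder's inequality give
$$
\begin{aligned}
\Big\|\sum_j\varrho_{j-1}(y_j-\mathbb E_{j-1}y_j)\Big\|_p&\le C\Big(h\sum_jr_j^2\Big)^{1/2}+C\Big(h\sum_jr_j^p\Big)^{1/p},\\
\Big\|\sum_j\varrho_{j-1}\mathbb E_{j-1}y_j\Big\|_p&\le Ch\sum_jr_j .
\end{aligned}\tag{A.2}
$$

**Lemma A.3 (Filters).**

(i) *The filters of an input, and the variables $U_j^w$, are bounded in every $L^p$, uniformly in $j$ and $n$. If the input is set to zero after index $j_0$, then $\|K_j^w\|_p\le Ce^{-(t_j-t_{j_0})^+/2}$.*

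(ii) *For every weight, $n^{-1}\sum_j\mathsf w_j$ converges in probability to a constant. The constant depends on neither the initial law nor the sampling sequence.*

*Proof.* (i) The sequences $h$, $\Delta_jX$ and $v_j^\iota$ are elementary. Apply (A.2) to (4.1), and argue by induction on $|w|$, for all $p$ at once. The induction uses
$$
(1-h)^{j-l}e^{-(t_l-t_{j_0})^+/2}\le e^{-(t_j-t_l)/2}\,e^{-(t_j-t_{j_0})^+/2},\qquad l\le j.
$$
This proves the decay bound, and $j_0=n$ gives boundedness.

For $U_j^w$, take $x_l=\mathbf 1_{\{l=j\}}$. Its filters vanish before $j$. By the same induction, their norms at $l\ge j$ are at most $Ce^{-(t_l-t_j)/2}$. Now apply (4.3) and (A.2).

(ii) *Step 1: finite memory.* Fix $t>0$ and let $j_t=\lfloor t/h\rfloor$. For $j\ge j_t$, define $\mathsf w_j^{(t)}$ by setting the inputs to zero up to index $j-j_t$. Filters are linear in their input, so (i) gives $\|\mathsf w_j-\mathsf w_j^{(t)}\|_2\le Ce^{-t/2}$.

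By the Markov property,
$$
\mathbb E_{j-j_t}\mathsf w_j^{(t)}=\varphi_n(X_{t_{j-j_t}},Z_{j-j_t}),
$$
where $\varphi_n(x,i)$ is the mean of $\mathsf w_{j_t}$ when the process starts from $(x,i)$. The bounds in (i) grow polynomially in the starting point. Hence $\varphi_n$ has polynomial growth, uniformly in $n$.

The differences $\mathsf w_j^{(t)}-\mathbb E_{j-j_t}\mathsf w_j^{(t)}$ are uncorrelated at lags of at least $j_t$. Their average therefore has variance $O(t/T)$. By Lemma A.1(iv), the average of $\mathsf w_j^{(t)}$ equals $\mu(\varphi_n)+o_p(1)$.

*Step 2: convergence of $\varphi_n$.* Start from $(x,i)$. Say that a sequence indexed by $j\le j_t$ *converges* if its maximal distance from the grid values of a fixed càdlàg process tends to zero in probability.

The partial sums of an input converge, since they are Riemann sums of stochastic integrals. By Lemma A.2 and Doob's inequality, the partial sums of $v_j^1$ converge to
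$$
V^1=\int_0^\cdot\lambda_{Z_r}\,dr+\sum_k\int_0^\cdot\!\!\int G(z)\mathbf 1_{\{Z_{r-}=k\}}\widetilde N_k(dr,dz).
$$
Their total variations are bounded in probability. The same statements hold for $v_j^0$, with $V^0_r=r$.

Suppose that the partial sums $\Sigma_j$ of $x^w$ converge. Then so does
$$
K_j^w=\Sigma_j-h\sum_{l<j}(1-h)^{j-1-l}\Sigma_l;
$$
call its limit $K$. The partial sums of $x^{w\iota}$ then converge to $\int K_-\,dV^\iota$. To see this, approximate each path of $K$ uniformly by a step function. The total variation bound controls the error. For a step function, use the right-continuity of $V^\iota$.

By induction, all filters converge. Thus $\mathsf w_{j_t}$ converges in probability, and it is bounded in $L^2$. So $\varphi_n$ converges pointwise, and $\mu(\varphi_n)$ has a limit by dominated convergence. By Step 1, these limits form a Cauchy family as $t\to\infty$. This proves (ii). ∎

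### A.3. Block classification and window selection

Call a block *pure* if $Z$ stays in one class throughout it.

**Lemma A.4.** *There are events $\Omega_n$, with $\mathbb P(\Omega_n)\to1$, on which the clusters correspond bijectively to the classes and every pure block lies in the cluster of its class.*

*Proof. Step 1: tails.* Fix a regime and drop its index. We show that, uniformly for $y\in[u/2,3u]$,
$$
\mathbb P(\pm Y_h>y)=hy^{-\beta}\{c^\pm/\beta+O(\eta^2)\}.\tag{A.3}
$$
Write $Y_h=Y'+Y''$, where $Y''$ is the sum of the jumps exceeding $\sqrt h$ in absolute value. The compensator of these jumps is at most $\sqrt h\int z^2d\nu$ in absolute value. The Lévy–Khintchine formula thus bounds $\mathbb Ee^{p|Y'|/\sqrt h}$ for each fixed $p$. Since $u\eta^2=\sqrt h/\eta$, we get $\mathbb P(|Y'|>u\eta^2)\le C_ph^p$.

The number of jumps in $Y''$ is Poisson with mean $O(h^{1-\beta/2})$. For $y$ of order $u$, it follows that
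$$
\mathbb P(\pm Y''>y)=h\nu(\pm z>y)+O(h^{2-\beta})=hy^{-\beta}\{c^\pm/\beta+o(\eta^2)\}.
$$
Shifting $y$ by $\pm u\eta^2$ proves (A.3).

*Step 2: pure blocks.* With probability tending to one, every one-step drift integral is at most $h^{3/4}$ in absolute value. This follows from twelfth moments and $n\le h^{-2}$. The probability that some block contains three transitions is $O(T\delta^2)=o(1)$. We may therefore assume that $|\Delta_jX-\Delta_jY|\le h^{3/4}$ for all but two indices in each block.

Given $Z$, the variables $\Delta_jY$ are independent. In a pure block with index $\beta$, put $\mathsf m_n=\delta u^{-\beta}\asymp h^{(1-\beta)/2}\eta^{3\beta}$. Since $\beta>1$, this grows like a power of $1/h$, up to logarithms. Consider the exceedance counts of the $\Delta_jY$ at the levels $u\pm h^{3/4}$ and $2u\pm h^{3/4}$. By Bernstein's inequality, each deviates from its conditional mean by more than $\mathsf m_n\eta^2$ with probability at most $2\exp(-\mathsf m_n\eta^4/C)$.

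A union bound and (A.3) now show that, with probability tending to one, all pure blocks satisfy
$$
N^\pm(y)=\delta y^{-\beta}\{c^\pm/\beta+O(\eta^2)\},\qquad y\in\{u,2u\}.
$$
Thus $\check\beta=\beta+O(\eta^2)$, $u^{\check\beta-\beta}=1+O(\eta)$ and $\check c^\pm=c^\pm+O(\eta)$. In the same way, Hoeffding's inequality and Lemma A.1(v) give $\check a^2=a^2+O(\eta)$. So every pure block has an empirical signature within $C\eta$ of its true signature.

*Step 3: clusters.* There are $O_p(T)$ transitions. The fraction of impure blocks is therefore $O_p(\delta)=o_p(\sqrt\eta)$. The fraction of blocks that are pure in class $\mathcal C$ tends to $\pi(\mathcal C)>0$. Hence every pure block is typical. Also, the empirical signature of every typical block is within $\sqrt\eta$ of that of a pure block, and so within $2\sqrt\eta$ of a true signature. Distinct signatures are a fixed distance apart, and the lemma follows. ∎

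Fix a class $\mathcal C$. On $\Omega_n$, let $\widehat A_j$ be the selector of its cluster. Off $\Omega_n$, put $\widehat A_j=0$. Let $\Gamma_j$ indicate that $Z$ stays in $\mathcal C$ on $[t_{j-1},t_j]$. The selector $\widehat A_j$ depends on future data. The next lemma controls this dependence, whatever the clustering does to impure blocks.

**Lemma A.5 (Window selection).** *Let $y_j$ be $\mathcal G_{t_j}$-measurable, with $\bar{\mathbb E}_{j-1}|y_j|\le R_{j-1}$.*

(a) *We have $n^{-1}\sum_j\widehat A_j(1-\Gamma_j)|y_j|=O_p(h)$.*

(b) *We have $n^{-1}\sum_j|\widehat A_j-\Gamma_j||y_j|=O_p(\varepsilon)$. In particular, $n^{-1}\sum_j\widehat A_j\to\pi(\mathcal C)$ in probability.*

(c) *If $\bar{\mathbb E}_{j-1}y_j=0$ and $\bar{\mathbb E}_{j-1}|y_j|^2\le R_{j-1}$, then $n^{-1/2}\sum_j(\widehat A_j-\Gamma_j)y_j=O_p(\sqrt\varepsilon)$.*

(d) *Suppose that $\bar{\mathbb E}_{j-1}y_j=0$ and $\bar{\mathbb E}_{j-1}|y_j|^p\le C_ph$ for all $p\ge2$. If $F(x,\alpha)$ and $\partial_\alpha F$ have uniform polynomial growth, then*
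$$
\sup_\alpha\Big|T^{-1}\sum_j\widehat A_jF(X_{t_{j-1}},\alpha)y_j\Big|\xrightarrow{p}0.
$$

*In (b) and (c), $\Gamma_j$ may be replaced by $\mathbf 1_{\{Z_{j-1}\in\mathcal C\}}$.*

*Proof.* A window has about $\sqrt n$ increments and duration about $\varepsilon$. There are $O(T/\varepsilon)=O(\sqrt n)$ windows, and $O(\sqrt n)\le Cn\varepsilon$ indices lie outside them. Almost surely, no transition occurs at a grid time.

*Step 1: contamination.* Suppose that $\widehat A_j=1$ and $\Gamma_j=0$. Then the block of $j$ is impure. Suppose its change of class were the only transition in that block and its two neighbors. The neighbors would then be pure in different classes. Yet both lie in the selected cluster, a contradiction. So these three blocks contain at least two transitions. This event has conditional probability $O(\delta^2)=O(h)$, and Lemma A.1(iii) proves (a).

*Step 2: an oracle selector.* Let $A_j=1$ if $j$ lies in a window and $Z$ stays in $\mathcal C$ throughout that window and its guards. Otherwise let $A_j=0$. Then $A_j$ is $\mathcal G_0$-measurable and $A_j\le\Gamma_j$. On $\Omega_n$, also $A_j\le\widehat A_j$.

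Within a window, $\Gamma_j\ne A_j$ requires a transition in the window or its guards. By Lemma A.1(iii),
$$
\sum_j\mathbb E[(\Gamma_j-A_j)R_{j-1}]\le Cn\varepsilon.\tag{A.4}
$$
Together with (a), this proves (b).

For a window $\mathcal W$, let $\mathcal E_{\mathcal W}$ be the event that a guard contains a transition, or that three consecutive blocks of the window and its guards contain at least two. Its conditional probability, given the past at the start of the left guard, is at most $C(\delta+\sqrt T\delta^2)\le C\delta$. On $\Omega_n$, the difference $\widehat A_j-A_j$ is constant over $\mathcal W$. By Step 1, it vanishes off $\mathcal E_{\mathcal W}$. Hence, on $\Omega_n$ and for any sequence $y_j$,
$$
\Big|\sum_j(\widehat A_j-A_j)y_j\Big|\le\sum_{\mathcal W}\mathbf 1_{\mathcal E_{\mathcal W}}\Big|\sum_{j\in\mathcal W}y_j\Big|.\tag{A.5}
$$

*Step 3: martingale sums.* In (c), the sum $\sum_j(\Gamma_j-A_j)y_j$ has variance $O(n\varepsilon)$ by (A.4). The event $\mathcal E_{\mathcal W}$ belongs to $\mathcal G_0$. Orthogonality and Lemma A.1(iii) therefore give
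$$
\mathbb E\Big[\mathbf 1_{\mathcal E_{\mathcal W}}\Big|\sum_{j\in\mathcal W}y_j\Big|^2\Big]\le C\delta\sqrt n.
$$
By the Cauchy–Schwarz inequality, the right side of (A.5) has mean at most $C\sqrt n\,\delta n^{1/4}\le C\sqrt{n\varepsilon}$. This proves (c).

In (d), take $p>\max(2,p_\alpha)$ and use Rosenthal's inequality with (4.9). The supremum of the sum with selector $A_j$ has $L^p$ norm $O(\sqrt T)$. The supremum of the sum over one window has $L^p$ norm $O(\varepsilon^{1/p})$. By Hölder's inequality, the contribution of (A.5) has mean at most
$$
C(T/\varepsilon)\,\delta^{1-1/p}\varepsilon^{1/p}=CT(\delta/\varepsilon)^{1-1/p}=o(T).
$$
This proves (d). The last assertion follows from $0\le\mathbf 1_{\{Z_{j-1}\in\mathcal C\}}-\Gamma_j\le\mathbf 1_j^{\rm tr}$. ∎

### A.4. Debiasing

**Lemma A.6.** *Let $\widehat a^2$ be (3.3) computed with the selector of a class $\mathcal C$ whose common variance is $a^2$. Then, with $\chi_j=(\Delta_jW)^2/h-1$,*
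$$
\sqrt n(\widehat a^2-a^2)=\frac{a^2}{\pi(\mathcal C)\sqrt n}\sum_j\mathbf 1_{\{Z_{j-1}\in\mathcal C\}}\chi_j+o_p(1).
$$

*Proof.* Write $\langle\cdot\rangle$ for the selected average and $\beta$ for the index of the class. Fix $i\in\mathcal C$ and $\omega=2^rs$.

*Step 1: linearization.* Put
$$
\varphi=h\Psi_i(\omega/\sqrt h),\qquad \varphi_j=h\Psi_{Z_{j-1}}(\omega/\sqrt h),
$$
$$
\zeta_j=e^{\mathrm i\omega\Delta_jY/\sqrt h-\varphi_j}-1,\qquad \vartheta_j=\varphi_j-\varphi+\mathrm i\omega\sqrt h\,b_{j-1}^\star .
$$
The $\zeta_j$ are bounded $(\mathcal G_{t_j})$-martingale differences. For $k\in\mathcal C$, the leading terms of $\nu_k$ and $\nu_i$ agree, so $\int|z|\,|\nu_k-\nu_i|(dz)<\infty$. Thus $|\Psi_k(y)-\Psi_i(y)|\le C|y|$, and $\Gamma_j|\vartheta_j|\le\sqrt hR_{j-1}$. When $\Gamma_j=1$,
$$
e^{\mathrm i\omega\Delta_jX/\sqrt h-\varphi}=(1+\zeta_j)(1+\vartheta_j)+O\big(hR_{j-1}+|e_j|/\sqrt h\big).
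$$

By Lemma A.5(c), $\langle\Gamma\zeta\rangle=O_p(n^{-1/2})$ and $\langle\Gamma\vartheta\zeta\rangle=O_p(\sqrt{h/n})$. Also $\langle\Gamma\vartheta\rangle=O_p(\sqrt h)$, and $n^{-1}\le h$. Use Lemmas A.1(ii) and A.5(a), and take the real part of the logarithm. The purely imaginary drift term disappears, leaving
$$
\log\big|\langle e^{\mathrm i\omega\Delta X/\sqrt h}\rangle\big|=\operatorname{Re}\big\{\varphi+\langle\Gamma(\varphi_\cdot-\varphi)\rangle+\langle\Gamma\zeta\rangle\big\}+O_p(h).\tag{A.6}
$$

*Step 2: the random term.* Lemma A.5(c) replaces the selector in the numerator of $\langle\Gamma\zeta\rangle$ by $\Gamma_j$, with error $O_p(\sqrt{\varepsilon/n})$. Since $s\ge\varepsilon^{1/8}$,
$$
(h+\sqrt{\varepsilon/n})/s^2=o(n^{-1/2}).
$$
Since $s\ge\eta$, Lemma A.1(v) shows that removing the jumps from $\Delta_jY$, and from its exponent $\varphi_j$, changes $\zeta_j$ by $o(s^2)$ in conditional $L^2$. A Taylor expansion gives, in $L^2$,
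$$
e^{a^2\omega^2/2}\cos(\omega a\Delta_jW/\sqrt h)-1=-\tfrac12a^2\omega^2\chi_j+O(\omega^4).
$$
All these variables are conditionally centered. By orthogonality,
$$
-\frac2{\omega^2}\operatorname{Re}\langle\Gamma\zeta\rangle=\mathcal Z_n+o_p(n^{-1/2}),\qquad \mathcal Z_n=\frac{a^2}{n\pi(\mathcal C)}\sum_j\mathbf 1_{\{Z_{j-1}\in\mathcal C\}}\chi_j .
$$
The variable $\mathcal Z_n$ does not depend on $r$.

*Step 3: the bias.* Extend the two power densities in Assumption 2.2 to the whole line. Since $\beta>1$, this adds only a finite signed measure. Scaling then gives, for $k\in\mathcal C$ and $y\ge1$,
$$
-2\operatorname{Re}\Psi_k(y)=a^2y^2+\mathsf ay^\beta+\mathsf a_k'y^{\beta-1}+O(1).
$$
Here $\mathsf a>0$ is common to the class. Insert this in (A.6). With $\rho=2^{\beta-2}\in(1/2,1)$,
$$
F_r=a^2+\mathcal Z_n+\mathsf x_n\rho^r+\mathsf y_n(\rho/2)^r+o_p(n^{-1/2}).\tag{A.7}
$$
In this formula, $\mathsf x_n=\mathsf a\,h^{1-\beta/2}s^{\beta-2}$. The random coefficient $\mathsf y_n$ does not depend on $r$, and $|\mathsf y_n|/\mathsf x_n\le C\sqrt h/s\to0$. Moreover, $\sqrt n\,\mathsf x_n\ge\mathsf a\sqrt T\to\infty$.

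*Step 4: cancellation.* Let $z_1^\circ,z_2^\circ$ be the ratios $z_1,z_2$ computed without the last term of (A.7). The differences of the remaining sequence satisfy the linear recurrence with characteristic roots $\rho$ and $\rho/2$. Therefore
$$
\rho^2-3z_1^\circ\rho+2z_2^\circ=0.
$$
Also $(z_1^\circ,z_2^\circ)\to(\rho,\rho^2)$. At this limit, the polynomial $t^2-3z_1t+2z_2$ has the simple roots $\rho$ and $2\rho$. So $\rho$ is eventually the smaller root, and that root is a smooth function of $(z_1,z_2)$ nearby. Since $z_r-z_r^\circ=o_p(n^{-1/2}/\mathsf x_n)$, we obtain
$$
\mathsf x_n(\widehat\rho-\rho)=o_p(n^{-1/2}).
$$
Substituting (A.7) in (3.3) gives
$$
\widehat a^2=a^2+\mathcal Z_n+(\rho-\widehat\rho)\,\frac{\mathsf x_n(2\rho-\widehat\rho)+\mathsf y_n(\rho/2-\widehat\rho)}{(1-\widehat\rho)(2-\widehat\rho)}+o_p(n^{-1/2}).
$$
The third term is $o_p(n^{-1/2})$, which proves the lemma. ∎
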